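# On Predicting a Fair Coin with the Mixture of All Markov Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard predictor for stationary finite-alphabet sequences is a weighted sum of Laplace predictors of all Markov orders. It is known to predict every stationary measure on average. We ask whether it still does what its summands do, namely predict finite-memory measures on every step. With the usual weights it does not: on a fair coin, its forecast almost surely comes arbitrarily close to $1/3$ or $2/3$ infinitely often. We give the complete answer for every alphabet and every choice of weights. All finite-memory measures with non-uniform transition probabilities are predicted. The uniform measure is predicted if and only if an explicit series in the weights converges. When the series diverges, we find the exact upper limit of the error.

## 1 Introduction

Letters $x_1,x_2,\dots$ from a finite alphabet are drawn according to an unknown measure, and before each letter we have to announce probabilities for it. If the letters are i.i.d., Laplace's rule $\rho_0$ solves this problem: its forecasts converge to the true probabilities almost surely. Running the rule separately after each word of length $k$ gives a predictor $\rho_k$ which does the same for measures with memory $k$. B. Ryabko [8] showed that the sum

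$$\rho_R=\sum_k w_k\rho_k$$

predicts all stationary measures when the errors are averaged over time. He also showed that no predictor can do so on every step.

D. Ryabko and Hutter [9] studied which kinds of prediction survive when a predictor is *contaminated*, that is, summed with another measure. They constructed a contamination that destroys prediction on every step [9, Proposition 10]. They suggested that well-chosen sums may escape this, and raised the question for the universal semimeasure. But $\rho_R$ is itself such a sum. With $w_k=\frac1{(k+1)(k+2)}$ it is exactly $\frac12(\rho_0+\chi)$ for a measure $\chi$. Moreover, each of its summands predicts every i.i.d. measure on every step.

**The question.** Does $\rho_R$ predict i.i.d. and finite-memory measures on every step? If this depends on the weights, for which weights does it?

**The answer.** Consider first a binary alphabet and positive weights. We show that $\rho_R$ predicts a fair coin on every step if and only if

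$$\sum_k u_k\log^{1/4}(e+1/u_k)<\infty,\qquad\text{where } u_k=2^{k/4}w_k .$$

If the series diverges, then almost surely

$$\limsup_{t\to\infty}\big|\rho_R(x_t=1\mid x_1,\dots,x_{t-1})-\tfrac12\big|=\tfrac16 .$$

In particular, all subexponentially decreasing weights fail. Every biased coin, and every Markov chain with a non-uniform transition probability, is predicted whatever the weights. We prove the corresponding statements for all finite alphabets and all additive smoothing rules, including that of Krichevsky and Trofimov. No monotonicity or regularity of the weights is assumed.

Informally, the reason is as follows. On a fair coin, order $k$ forecasts exactly $1/2$ until a word of length $k$ repeats, which happens around time $2^{k/2}$. It then starts betting on repetitions. Usually it loses, but with a small probability it wins enough to control the mixture for a while. The higher orders, which have not yet bet, are never heavy enough to make these probabilities summable. Only the lowest order can do that, and the series says when it does.

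**Earlier work.** The closest result is that of Csiszár and Shields [4]: the Bayesian estimator of the Markov order is inconsistent for the uniform measure. The observation that orders which have seen no repeated context outweigh order zero is theirs. However, these orders forecast the uniform measure perfectly, so this inconsistency does not by itself give any prediction error. Csiszár [3] proved consistency of such estimators when the order is restricted to grow slowly. Dębowski and Steifer [5] extended the time-averaged guarantees for $\rho_R$ to Martin-Löf random sequences. Morvai and Weiss [7] gave a non-Bayesian estimator that predicts all stationary ergodic measures on average and all stationary Markov chains on every step. Thus the two goals are compatible, and the failure found here belongs to the mixture.

**Contents.** Section 2 gives definitions and two standard estimates. Sections 3 and 4 treat the uniform measure when the series converges and diverges, respectively. Section 5 treats the other finite-memory measures. Section 6 gives examples and shows that the errors are rare.

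## 2 Notation and Definitions

The alphabet $\mathcal X$ has $q\ge2$ letters, and $\lambda$ is the uniform i.i.d. measure on $\mathcal X^\infty$. We write $x_{s:t}=x_s\dots x_t$ and $x_{<t}=x_{1:t-1}$. Logarithms are natural unless a base is shown. For measures $\mu,\rho$ put

$$a_t(\mu,\rho)=\sum_{b\in\mathcal X}|\mu(b|x_{<t})-\rho(b|x_{<t})|,\qquad d_t(\mu,\rho)=\sum_{b\in\mathcal X}\mu(b|x_{<t})\log\frac{\mu(b|x_{<t})}{\rho(b|x_{<t})}.$$

As in [9], $\rho$ *predicts $\mu$ in absolute distance* (*in KL divergence*) if $a_t\to0$ ($d_t\to0$) $\mu$-a.s. For finite-memory $\mu$ the two notions coincide. One direction is Pinsker's inequality $a_t^2\le2d_t$. The other holds because $\mu(\cdot|x_{<t})$ takes finitely many values.

The *$k$-context* of a time $t>k$ is $x_{t-k:t-1}$. A *$k$-match* is a pair $(s,t)$ of times $k<s<t$ with equal $k$-contexts, and its *lag* is $t-s$. Let $N_t^k$ be the number of $k$-matches $(s,t)$, and let $N_t^k(b)$ be the number of those with $x_s=b$. Both are zero for $t\le k+1$.

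**Definition 1 (The mixture).** Fix $\alpha>0$ and weights $w_k\ge0$, $k\ge0$, which sum to one and of which infinitely many are positive. Put

$$\rho_k(b|x_{<t})=\frac{N_t^k(b)+\alpha}{N_t^k+q\alpha},\qquad \rho_R=\sum_{k\ge0}w_k\rho_k .$$

Laplace's rule is $\alpha=1$, and the Krichevsky–Trofimov rule is $\alpha=1/2$. The forecast of $\rho_k$ is uniform if $N_t^k=0$. If $N_t^k=1$, its absolute distance from uniform is

$$a^*=\frac{2(q-1)}{q(1+q\alpha)} .$$

Let $k_0$ be the least order with positive weight, and define

$$\beta=\frac{q^{k_0}(q-1)}4,\qquad u_k=q^{\beta k}w_k,\qquad \varphi(u)=u\log^\beta(e+1/u),\qquad T_k=\sum_{j\ge k}w_j,$$

with $\varphi(0)=0$. The condition that decides our question is

$$\sum_k\varphi(u_k)<\infty. \tag{W}$$

For a true measure $\mu$, which is $\lambda$ everywhere except in Section 5, put

$$Z_k(t)=\frac{\rho_k(x_{<t})}{\mu(x_{<t})},\qquad Z(t)=\sum_kw_kZ_k(t),\qquad \pi_k(t)=\frac{w_kZ_k(t)}{Z(t)} .$$

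Then $\rho_R(\cdot|x_{<t})=\sum_k\pi_k(t)\rho_k(\cdot|x_{<t})$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $q$, $\alpha$, the weights and $\mu$.

We use two classical facts. The first is Ville's inequality: a nonnegative supermartingale satisfies $P(\sup_nM_n\ge L)\le\mathbf EM_0/L$. Applying it conditionally on $M_0$ and integrating gives $\mathbf E\sup_nM_n^\eta\le\mathbf EM_0^\eta/(1-\eta)$ for $0<\eta<1$.

The second concerns a Markov measure with memory at most $k$. The letters that follow the successive occurrences of $v\in\mathcal X^k$ can be represented as the successive terms of an i.i.d. sequence, with independent sequences for different $v$ (see [2]). We call these letters the *followers* of $v$.

The next two lemmas are also standard. The first is the Hellinger supermartingale bound; compare [6].

**Lemma 2 (Errors cost likelihood).** Let $\nu$ be a measure of total mass at most one that is positive on all words, and let $L\ge1$. With $\mu$-probability at least $1-1/L$,

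$$\frac{\nu(x_{<t})}{\mu(x_{<t})}\le L^2\exp\Big(-\frac14\sum_{s<t}a_s(\mu,\nu)^2\Big)\quad\text{for all }t .$$

**Proof.** Let $A_s=\sum_b\sqrt{\mu(b|x_{<s})\nu(b|x_{<s})}$. By Cauchy–Schwarz, $a_s^2\le(2-2A_s)(2+2A_s)$, so $A_s\le e^{-a_s^2/8}$. Hence $\sqrt{\nu(x_{<t})/\mu(x_{<t})}\,\exp(\frac18\sum_{s<t}a_s^2)$ is a supermartingale. Apply Ville's inequality. ∎

For a word $z$ of length $n$ with letter counts $n_b$, put

$$\zeta(z)=q^n\rho_0(z),\qquad \Delta(z)=\frac1{n+1}\sum_b(n_b-n/q)^2 .$$

**Lemma 3 (Order zero).** We have

$$c(n+1)^{-(q-1)/2}\le\zeta(z)\le C(n+1)^{-(q-1)/2}e^{C\Delta(z)} .$$

Moreover, $\rho_0(z)\ge c(n+1)^{-C}\nu(z)$ for every i.i.d. measure $\nu$.

**Proof.** Put $n'=n+q\alpha$ and $p_b=(n_b+\alpha)/n'$. Up to a constant factor, $\rho_0(z)$ equals $\prod_b\Gamma(n'p_b)/\Gamma(n')$. By Stirling's formula, $\zeta(z)$ is within constant factors of

$$(n')^{-(q-1)/2}e^{n'D}\prod_bp_b^{-1/2},\qquad D=\sum_bp_b\log(qp_b).$$

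Here $0\le n'D\le qn'\sum_b(p_b-1/q)^2\le C\Delta$, and the product is at least one. The product is bounded if all $p_b\ge1/(2q)$. Otherwise $\Delta\ge cn'$, and the product is at most $(n'/\alpha)^{q/2}\le Ce^{\Delta}$.

The last claim follows from the same formula, since $p_b\ge\alpha/n'$ and $\prod_bp_b^{n_b}\ge e^{-q\alpha}\prod_b(n_b/n)^{n_b}\ge e^{-q\alpha}\nu(z)$. ∎

Let $z_v$ list the followers of $v$ within $x_{<t}$. For $\mu=\lambda$ we have

$$Z_k(t)=\prod_{v\in\mathcal X^k}\zeta(z_v),\qquad\text{and hence}\qquad Z(t)\ge w_{k_0}Z_{k_0}(t)\ge ct^{-2\beta}. \tag{1}$$

## 3 Preservation of Prediction for Rapidly Decreasing Weights

All probabilities in this section refer to $\lambda$. We first separate the orders that have seen few repetitions from the rest. The three lemmas hold for arbitrary weights.

**Definition 4 (Sparse and regular orders).** Order $k$ is *sparse at time $t$* if $t\le t_k:=\lfloor q^{3k/5}\rfloor$, and *dense* otherwise. It is *regular at time $t$* if the $k$-matches $(r,s)$ with $s\le t$ satisfy:

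- (R1) every lag exceeds $2k$;
- (R2) any two of them, $(r,s)$ and $(r',s')$, with $|s-s'|\le k$ have the same lag.

Regularity at $t$ is determined by $x_{<t}$. It implies regularity at all earlier times, and $N_s^k\le1$ for all $s\le t$.

We will twice use the following observation. Suppose that a graph joins positions on the left of some point to positions on its right, and that its edges have only two different lengths. Then it has no cycle, since a cycle would always move right by one length and left by the other. Consequently, the events $x_i=x_j$, taken over its edges $\{i,j\}$, are independent and have probability $1/q$ each.

**Lemma 5 (Regularity).** Order $k$ is regular at $t_k$ with probability at least $1-Cq^{-k/6}$. Hence, almost surely, for all large $t$ every order sparse at $t$ is regular at $t$.

**Proof.** A given pair is a $k$-match with probability $q^{-k}$. So (R1) fails with probability at most $2kt_kq^{-k}$.

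Now take two pairs with $s'\le s\le s'+k$ and different lags, both exceeding $2k$. The contexts of $r$ and $r'$ lie to the left of position $s'-k$, while those of $s$ and $s'$ start at or after it. By the observation, both pairs are matches with probability $q^{-2k}$. There are at most $(k+1)t_k^3$ such choices. This gives the bound, and Borel–Cantelli gives the second claim. ∎

**Lemma 6 (Decay after time $q^{k/2}$).** For $t\le t_k$ and $y=t^2q^{-k}$,

$$\lambda\Big(\sup_{t'\ge t}Z_k(t')>e^{-cy}\Big)\le Ce^{-cy}+Cq^{-k/6}.$$

**Proof.** By enlarging $C$ we may assume that $y\ge1$ and that $k$ is large. We count the beginnings of repetitions, as is usual in Poisson approximation. For $k+1<r\le t/3$ and $2t/3\le s<t$, let $I_{r,s}$ indicate that $(r,s)$ is a $k$-match but not a $(k+1)$-match. Each indicator has mean $(1-1/q)q^{-k}$, so their sum $W$ has mean at least $y/20$.

We use the following form of [1, Theorem 1]. Suppose that each indicator $I_i$ in a finite sum $W$ is independent of the family of indicators outside a set $B_i\ni i$. Then the probabilities of any set under the law of $W$ and under the Poisson law with mean $\mathbf EW$ differ by at most

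$$\sum_i\sum_{j\in B_i}\mathbf EI_i\,\mathbf EI_j+\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbf EI_iI_j .$$

Let $B_{r,s}$ consist of the pairs $(r',s')$ with $|r-r'|\le k$ or $|s-s'|\le k$. Distinct neighbouring indicators with the same lag cannot both equal one. Indicators with different lags are independent, by the observation above. So the error is at most $Ckt^3q^{-2k}\le Cq^{-k/6}$, and the Poisson tail bound gives

$$\lambda(W<y/40)\le e^{-y/160}+Cq^{-k/6}.$$

If $k$ is regular at $t$, then at least $W$ times $s<t$ have $N_s^k=1$, and so $\sum_{s<t}a_s(\lambda,\rho_k)^2\ge(a^*)^2W$. It remains to apply Lemma 5, and Lemma 2 with $L=e^{cy}$ for a small $c$. ∎

**Lemma 7 (Dense orders are negligible).** Almost surely,

$$\max\{Z_k(t):k>k_0,\ k\text{ dense at }t\}=o(t^{-2\beta}).$$

**Proof.** Put $\ell=10\log_q\log t$, and let $J>k_0$ be a large constant. We consider three ranges of $k$.

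*The range $k\ge\ell$.* Apply Lemma 6 at time $t_k$, and then Borel–Cantelli. Almost surely, for all large $k$ and all $t\ge t_k$, we have $Z_k(t)\le\exp(-cq^{k/5})$. For $k\ge\ell$ this is at most $\exp(-c\log^2t)$.

*The range $J\le k<\ell$.* Each block of length $k$ equals a given word with probability at least $(\log t)^{-10}$. Apply Chernoff's bound to disjoint blocks, and take a union bound over words and orders. Almost surely, for all large $t$ and all $k$ in this range, every word $z_v$ in (1) has length at least $n=\lceil\sqrt t\rceil$.

Then $Z_k(t)\le\prod_v\zeta_v^*$, where $\zeta_v^*$ is the supremum of $\zeta$ over the initial segments, of length at least $n$, of the followers of $v$. These suprema are independent, and $\zeta$ is a martingale along each sequence of followers. By Hoeffding's inequality, $\Delta$ has an exponential tail uniformly in $n$. So Lemma 3 gives, for a small fixed $\eta>0$ and large $t$,

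$$\mathbf E(\zeta_v^*)^\eta\le Cn^{-\eta/2}\le t^{-\eta/5}.$$

By Markov's inequality, $\prod_v\zeta_v^*>t^{-2\beta-1}$ has probability at most $t^{\eta(2\beta+1)-\eta q^J/5}$. For large $J$ this is at most $t^{-2}$, which is summable over $k<\ell$ and $t$.

*The range $k_0<k<J$.* Here each $z_v$ has length asymptotic to $tq^{-k}$, and $\Delta(z_v)=O(\log\log t)$ by the law of the iterated logarithm. So $Z_k(t)=t^{-q^k(q-1)/2+o(1)}=o(t^{-2\beta})$. ∎

Order $k_0$ predicts $\lambda$ by the law of large numbers. Together with (1) and Lemmas 5 and 7, this gives, almost surely,

$$a_t(\lambda,\rho_R)\le a^*\sum_{k\text{ sparse at }t,\ N_t^k=1}\pi_k(t)+o(1). \tag{2}$$

**Theorem 8 ($a\to0$ and $d\to0$).** If (W) holds, then $\rho_R$ predicts $\lambda$ in absolute distance and in KL divergence.

**Proof.** Write $y=t^2q^{-k}$, so that $w_kt^{2\beta}=u_ky^\beta$. By (1) and (2) it suffices to show that

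$$\sum_{k\text{ sparse at }t}u_ky^\beta Z_k(t)\to0\quad\text{a.s.}$$

The least sparse order tends to infinity with $t$. We omit orders of weight zero and put $y_k=c^{-1}\log(e+1/u_k)$, with the constant $c$ of Lemma 6.

A term with $y\le y_k$ is at most $C\varphi(u_k)Z_k(t)$. By (W) and Ville's inequality, $\sup_t\sum_{k\ge K}\varphi(u_k)Z_k(t)$ tends to zero in probability as $K\to\infty$. Being monotone in $K$, it does so almost surely. So the sum of these terms tends to zero.

For the other terms, let $s$ be the least positive integer with $s^2q^{-k}>y_k$. Apply Lemma 6 at those of the times $s,2s,4s,\dots$ that do not exceed $t_k$. The exceptional events have total probability at most

$$C\sum_{i\ge0}e^{-c4^iy_k}+Ckq^{-k/6}\le Cu_k+Ckq^{-k/6}.$$

This is summable in $k$, because $u_k\le\varphi(u_k)$. So almost surely, for all large $k$, we have $Z_k(t)\le e^{-cy/4}$ whenever $y>y_k$ and $t\le t_k$. Each such term is at most $Cu_k$, and their sum over the sparse orders tends to zero. ∎

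## 4 Loss of Prediction for All Other Weights

We now show that (W) is necessary. The event that order $k$ takes control of the mixture is rare under $\lambda$ but typical under $\rho_k$. We therefore study it under $\rho_k$, and return to $\lambda$ by Wald's likelihood ratio identity. Throughout, $Z_j$ remains the ratio of $\rho_j$ to $\lambda$.

The probability of the rare event will be bounded below by a multiple of

$$h_k=\min\{w_k/T_k,\ \varphi(u_k)\}.$$

**Lemma 9 (Selection of orders).** If (W) fails, there are a set $\mathcal K$ of positive integers and a constant $C_0\ge1$ such that $\sum_{k\in\mathcal K}h_k=\infty$ and, for all $k\in\mathcal K$,

$$h_k\ge k^{-2},\qquad w_j\le C_02^{j-k}w_k\quad(j>k).$$

**Proof.** The requirement $h_k\ge k^{-2}$ can be met at the end by deleting the orders that violate it. Choose $\gamma\in(0,1)$ with $\theta:=(1-\gamma)q^\beta>1$. Call $k$ *heavy* if $w_k\ge\gamma T_k$, and put $U_k=q^{\beta k}T_k\ge u_k$. If $k$ is not heavy, then $U_{k+1}\ge\theta U_k$.

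Suppose first that infinitely many orders are heavy. Let $\mathcal K$ consist of them, and take $C_0=1/\gamma$. If $k$ is the first heavy order with $k\ge j$, then $u_j\le\theta^{j-k}u_k/\gamma$. Since $\varphi(su)\le C\sqrt s\,\varphi(u)$ for $0\le s\le1/\gamma$, the failure of (W) implies $\sum_{\mathcal K}\varphi(u_k)=\infty$. On $\mathcal K$ we have $h_k\ge\min\{\gamma,\varphi(u_k)\}$, and the claim follows.

Otherwise $U_k\to\infty$. For large $k$ we then have $w_k/T_k=u_k/U_k\le\varphi(u_k)$, so $h_k=w_k/T_k$. The series $\sum w_k/T_k$ diverges, since each of its tails is at least one. Let $\mathcal K$ be the set of $k$ with $w_j\le2^{j-k}w_k$ for all $j>k$. For any $j\ge1$, an order $k\ge j$ that maximizes $2^{-k}w_k$ lies in $\mathcal K$ and satisfies $w_j/T_j\le2^{j-k}w_k/T_k$. So the series also diverges over $\mathcal K$. ∎

Next we describe repetitions under $\rho_k$, for a fixed $k\ge1$.

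- A time $s$ is a *revisit* if $N_s^k\ge1$.
- A revisit $s$ is *fresh* if none of $s-k,\dots,s-1$ is a revisit.
- A time $s$ is a *copy* if $N_s^k=1$ and $x_s=x_r$ for the $k$-match $(r,s)$.

Let $F(t)$ be the number of fresh revisits before $t$. Let $G_i$ be the number of consecutive copies starting at the $i$-th fresh revisit, with $G_i=0$ if there is no such revisit. Put $V(t)=\sum_{i\le F(t)}(G_i+1)$.

If $k$ is regular at $s$, then

$$s\text{ is a revisit that is not fresh}\ \Longrightarrow\ s-1\text{ is a copy}. \tag{3}$$

Indeed, by (R2) there are matches with a common lag $l$ at $s$ and at some $s'\in[s-k,s-1]$. Together they give $x_i=x_{i-l}$ for $s-k-1\le i\le s-1$.

So if $k$ is regular at $t-1$, there are at most $V(t)$ revisits before $t$. The ratio $Z_k$ changes only at revisits, and each change multiplies it by at most $q$. Hence

$$Z_k(t)\le q^{V(t)}\quad\text{if $k$ is regular at }t-1. \tag{4}$$

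Under $\rho_k$, given the past, a time is a copy with probability at most $p=(1+\alpha)/(1+q\alpha)<1$. So, given the letters before the $i$-th fresh revisit, $G_i\ge g$ has probability at most $p^g$.

For $s$ to be a fresh revisit matched to a given $r$, each of the $k$ letters before $s$ must equal a prescribed earlier letter at a time when the forecast of $\rho_k$ is uniform. This has probability at most $q^{-k}$. Therefore

$$\mathbf E_{\rho_k}V(t)\le\frac{\mathbf E_{\rho_k}F(t)}{1-p}\le Ct^2q^{-k}. \tag{5}$$

**Lemma 10 (A large ratio identifies the order).** For every $\eta\in(0,1)$ there is $M\ge3$ such that, for every $k\ge1$, the following holds with $\rho_k$-probability at least $1-\eta$. Let $t$ be any time such that $k$ is sparse at $t$, all orders sparse at $t$ are regular at $t-1$, and $Z_k(t)\ge M$. Then

1. $Z_j(t)<Z_k(t)$ for every $j\ne k$ sparse at $t$;
2. $Z_j(t)\le1+\eta4^{k-j}Z_k(t)$ for every $j>k$.

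**Proof.** Use the tail bound for $G_i$, and Lemma 2 with $\mu=\rho_k$, $\nu=\rho_j$ and $L=A(j-k)^2$. For a large $A=A(\eta)$, with probability at least $1-\eta$ we have $G_i+1\le A\sqrt i$ for all $i$, and

$$\frac{Z_j(t)}{Z_k(t)}\le A^2(j-k)^4\exp\Big(-\frac14\sum_{s<t}a_s(\rho_k,\rho_j)^2\Big)\quad\text{for all $t$ and }j\ne k. \tag{6}$$

Take $t$ as in the statement and write $F=F(t)$. By (4), $M\le q^{AF^{3/2}}$. So we can make $F$ as large as we wish by the choice of $M$.

Let $j=k-i$ be sparse at $t$, with $i\ge1$. If $s<t$ is a fresh revisit, then each of the times $s-i,\dots,s-1$ has a $j$-match but no $k$-match. By regularity the $j$-match is unique, so $a(\rho_k,\rho_j)=a^*$ at these times. Fresh revisits are more than $k$ apart, so we obtain $iF$ distinct times. The right side of (6) is therefore at most $A^2i^4e^{-(a^*)^2iF/4}$. For large $F$ this is less than one for all $i\ge1$.

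Now let $j=k+i$. A $j$-match at a time $s<t$ makes all of $s-i,\dots,s$ revisits. By (3), one of $G_1,\dots,G_F$ is then at least $i$. So for $i\ge A\sqrt F$ there is no such match, and $Z_j(t)=1$.

It remains to treat $1\le i<A\sqrt F$. At a fresh revisit $s<t$ we have $N_s^k=1$ and $N_s^j=0$. So (6) gives $Z_j(t)/Z_k(t)\le A^2i^4e^{-(a^*)^2F/4}$. For large $F$ this is at most $\eta4^{-i}$ for all these $i$. This proves the second claim, which implies the first for $j>k$. ∎

**Lemma 11 (Time needed to reach a level).** For every $\eta\in(0,1)$ there is $B$ with the following property for all large $k$ and all $H\in[3,k^3]$. Let $\sigma=\min\{t:Z_k(t)\ge H\}$. With $\rho_k$-probability at least $1-\eta$, we have $\sigma\le t_k$ and, if $k$ is regular at $\sigma$,

$$\sigma^{-2\beta}+Z_{k_0}(\sigma)\le B\,(q^k\log H)^{-\beta}.$$

**Proof.** Put $n=(q^k\log H)^{1/2}$, $t^-=\lfloor n/A\rfloor$ and $t^+=\lceil An\rceil$. We exclude finitely many events. Their probabilities will be small, uniformly in $H$, when first $A$ and then $k$ is taken large. For large $k$ we have $t^+\le t_k$.

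*Upper bound on $\sigma$.* If $\sigma>t^+$, then $Z_k(t^+)<H$. Let $y=(t^+)^2q^{-k}\ge A^2\log H$. Since $Z_k$ is the density of $\rho_k$ with respect to $\lambda$, Lemma 6 gives

$$\rho_k(\sigma>t^+)\le e^{-cy}+H\lambda\big(Z_k(t^+)>e^{-cy}\big)\le CH^{1-cA^2}+Ck^3q^{-k/6}.$$

*Lower bound on $\sigma$.* If $\sigma\le t^-$ and $k$ is regular at $\sigma$, then $V(t^-)\ge\log_qH$ by (4). By (5) this has probability at most $CA^{-2}$.

*The lowest order.* For a word $v$ of length at most $k_0$ and a letter $b$, let $S_{v,b}(t)$ be the sum of $\mathbf 1\{x_s=b\}-1/q$ over the times $s<t$ with context $v$. Under $\rho_k$ this is a martingale with increments bounded by one, plus a drift bounded by the number of revisits before $t$.

By Kolmogorov's inequality, all these martingales stay within $A\sqrt{t^+}$ up to time $t^+$, except with probability $CA^{-2}$. By (5), $V(t^+)\le\sqrt n$ except with probability tending to zero.

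Outside the excluded events, if $k$ is regular at $\sigma$, we thus have $t^-<\sigma\le t^+$ and $S_{v,b}(\sigma)=O(\sqrt n)$ for all $v,b$. Here the implied constants may depend on $A$. By induction on the length of $v$, each such $v$ is the context of $\sigma q^{-|v|}+O(\sqrt n)$ times before $\sigma$. Hence for $|v|=k_0$ the word $z_v$ has length of order $n$, and $\Delta(z_v)=O(1)$. Lemma 3 and (1) give $Z_{k_0}(\sigma)=O(n^{-2\beta})$. Also $\sigma^{-2\beta}=O(n^{-2\beta})$. ∎

**Theorem 12 ($a\not\to0$ and $d\not\to0$).** If (W) fails, then

$$\limsup_{t\to\infty}a_t(\lambda,\rho_R)=a^*\qquad\lambda\text{-a.s.}$$

In particular, $\rho_R$ predicts $\lambda$ neither in absolute distance nor in KL divergence.

The idea is to attribute the first large error after a fixed time to the sparse order that then has the largest likelihood. If errors could stop, order $k$ would be responsible with probability at least a multiple of $h_k$, and these probabilities would sum to infinity.

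**Proof.** By (2) the upper limit is at most $a^*$. Suppose that it is smaller with positive probability. For $\varepsilon>0$, call a time $t$ *quiet* if:

- (Q1) every order sparse at $t$ is regular at $t$;
- (Q2) $Z_j(t)\le t^{-2\beta}$ for every $j>k_0$ dense at $t$;
- (Q3) $a_t(\lambda,\rho_R)\le a^*-\varepsilon$.

These conditions are determined by $x_{<t}$. Let $\tau$ be the first time $t\ge n_0$ that is not quiet. By our assumption and Lemmas 5 and 7, we can fix $\varepsilon$ and $n_0$ such that

$$\delta:=\lambda(\tau=\infty)>0 .$$

Take $\mathcal K$ and $C_0$ from Lemma 9. Put $\eta=\min\{\delta/4,\ \varepsilon/(8C_0)\}$, and take $M$ and $B$ from Lemmas 10 and 11. Let $\Lambda\ge3$ be a constant chosen below. For large $k\in\mathcal K$, put $H_k=\Lambda/h_k\in[3,k^3]$, and let $\sigma$ be the first time at which $Z_k\ge H_k$. Then $\sigma>k\ge n_0$. Let $\Omega_k$ be the event on which the conclusions of both lemmas hold, so that $\rho_k(\Omega_k)\ge1-2\eta$.

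*Step 1: on $\Omega_k$ we have $\tau\le\sigma$.* Suppose not. Then $\sigma$ is quiet, and $k$ is sparse at $\sigma$.

The letter $x_{\sigma-1}$ increased $Z_k$, so it had followed the same $k$-context before. Hence there is a $k$-match $(r,\sigma)$. This pair is also a $j$-match for every $j$ in

$$I=\{j\le k:\ j\text{ is sparse at }\sigma\},$$

and by (Q1) it is the only $j$-match at $\sigma$. So all orders in $I$ make the same forecast, at distance $a^*$ from uniform.

The remaining orders are dense or exceed $k$. By (Q2) and Lemmas 9–11,

$$\sum_{j\notin I}w_jZ_j(\sigma)\le B(q^k\log H_k)^{-\beta}+T_k+\eta C_0w_kZ_k(\sigma).$$

On the other hand, by the definition of $h_k$,

$$w_kZ_k(\sigma)\ge\frac{\Lambda w_k}{h_k}=\Lambda\max\Big\{T_k,\ \big(q^k\log(e+1/u_k)\big)^{-\beta}\Big\}.$$

Since $h_k\le\min\{1,C\sqrt{u_k}\}$, we have $\log H_k\ge\log(3/h_k)\ge c\log(e+1/u_k)$. Therefore

$$\sum_{j\notin I}\pi_j(\sigma)\le\frac{CB+1}\Lambda+\eta C_0\le\frac\varepsilon4 ,$$

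where the last inequality fixes our choice of $\Lambda$. It follows that $a_\sigma(\lambda,\rho_R)\ge a^*-\varepsilon/2$, contradicting (Q3).

*Step 2: disjoint events.* Let $E_k$ be the event that $\tau\le t_k$ and

$$Z_j(\tau)<Z_k(\tau)\le qH_k\quad\text{for all $j\ne k$ sparse at }\tau .$$

The time $\tau$ does not depend on $k$, so these events are disjoint.

The measures $\rho_k$ and $\lambda$ agree on the first $k$ letters. Hence $\rho_k(\tau\le k)=\lambda(\tau\le k)\le1-\delta$. Also, for large $k$,

$$\rho_k\big(k<\tau<\infty,\ Z_k(\tau)<M\big)\le M\lambda(k<\tau<\infty)\le\delta/4 .$$

So with $\rho_k$-probability at least $\delta-2\eta-\delta/4\ge\delta/4$, the event $\Omega_k$ occurs, $k<\tau\le\sigma\le t_k$, and $Z_k(\tau)\ge M$. In this case $Z_k(\tau)\le qH_k$, because $\tau\le\sigma$. Moreover, $\tau-1$ is quiet, so Lemma 10 applies at time $\tau$. Thus $\rho_k(E_k)\ge\delta/4$.

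*Step 3: change of measure.* The event $E_k\cap\{\tau=t\}$ is determined by $x_{<t}$. Hence, for all large $k\in\mathcal K$,

$$\lambda(E_k)=\mathbf E_{\rho_k}\Big[\frac{\mathbf 1_{E_k}}{Z_k(\tau)}\Big]\ge\frac{\delta}{4q\Lambda}\,h_k .$$

The left sides sum to at most one, while the right sides sum to infinity. This contradiction proves the theorem. ∎

## 5 Other Finite-Memory Measures

A measure $\mu$ has *memory $m\ge1$* if $\mu(b|x_{<t})=P(b|x_{t-m:t-1})$ for all $t>m$ and a fixed transition matrix $P$. The law of $x_{1:m}$ is arbitrary, and the chain may be reducible or periodic. This includes the i.i.d. measures.

A single non-uniform row of $P$ removes the phenomenon of Section 4, because high orders then pay for their uniform forecasts.

**Theorem 13 ($a\to0$ and $d\to0$ for non-uniform chains).** If some row of $P$ is not uniform, then for any weights $\rho_R$ predicts $\mu$ in absolute distance and in KL divergence.

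**Proof.** Some order $k\ge m$ has positive weight. Applying the last claim of Lemma 3 to each of its contexts gives $Z(t)\ge ct^{-C}$. So we may ignore any group of orders whose contribution to $Z(t)$ decreases faster than every power of $t$.

Almost surely the chain of $m$-contexts enters a closed irreducible class. We argue on the event that this is a given class $S$. It contains a state $v_0$ with a non-uniform row, since a closed class with only uniform rows would be all of $\mathcal X^m$.

Consider first an order $k<m$. By the ergodic theorem, its forecasts along the visits to each $v\in S$ converge. If each limit is $P(\cdot|v)$, then $a_t(\mu,\rho_k)\to0$. Otherwise $\sum_{s<t}a_s^2$ grows linearly, and $Z_k$ decreases exponentially by Lemma 2.

For the other orders we find $\gamma>0$ and integers $\ell=\ell(t)$ such that, almost surely:

- (A) $\max_{m\le k\le\ell}a_t(\mu,\rho_k)\to0$;
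- (B) for large $t$, at least $t^\gamma$ times $s<t$ have $m$-context $v_0$ and $N_s^\ell=0$.

This suffices. At the times in (B) the measure $\sum_{k>\ell}w_k\rho_k$ forecasts uniformly. So Lemma 2 with $L=t^2$, and Borel–Cantelli, give $\sum_{k>\ell}w_kZ_k(t)\le t^4e^{-ct^\gamma}$ for large $t$.

If $S$ is a single cycle, take $\ell=\lfloor\sqrt t\rfloor$. The sequence is eventually periodic. For large $t$ and $m\le k\le\ell$, the current $k$-context has occurred at least $ct$ times, always with the same follower. This gives (A). The visits to $v_0$ up to time $\ell$ give (B).

Otherwise, let $p_0$ be the least positive entry of $P$. Take $\ell=\lfloor\kappa\log t\rfloor$, with $\kappa>0$ so small that $p_0^\ell\ge t^{-1/4}$. Call a word *admissible* if it is spelled by a path in $S$. From any state of $S$, a given admissible word of length $\ell$ is completed within $\ell+|S|$ steps with probability at least $p_0^{\ell+|S|}$. There are only polynomially many words of length at most $\ell$. So by Chernoff's bound and Borel–Cantelli, for large $t$ every admissible word of length $\ell$ is the context of at least $\sqrt t$ times before $t$.

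In particular, $N_t^k\ge\sqrt t$ for all $k\le\ell$. Hoeffding's inequality for the followers, with a union bound over contexts and over sample sizes between $\sqrt t$ and $t$, gives (A).

An irreducible graph that is not a cycle has exponentially many paths of a given length ending at a given vertex. So for some $\gamma>0$, at least $t^\gamma$ admissible words of length $\ell$ end in $v_0$. The first times at which these words are the context give (B). ∎

If all rows of $P$ are uniform, then $\mu$ is absolutely continuous with respect to $\lambda$ and has the same conditional probabilities after time $m$. So Theorems 8 and 12 apply to it, and we obtain the full answer.

**Corollary 14 (Characterization).** The following are equivalent, for prediction either in absolute distance or in KL divergence:

1. $\rho_R$ predicts every finite-memory measure;
2. $\rho_R$ predicts the uniform measure;
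3. the weights satisfy (W).

The table collects the answers. The first two columns, for the time averages $\bar d_t$ and $\bar a_t$, follow from [9, Theorem 6], since $Z(t)\ge ct^{-C}$.

| Transition probabilities | $\bar d_t$ | $\bar a_t$ | $d_t$ | $a_t$ |
|---|:-:|:-:|:-:|:-:|
| not all uniform, any weights | + | + | + | + |
| uniform, (W) holds | + | + | + | + |
| uniform, (W) fails | + | + | − | − |

## 6 Miscellaneous

**Special weights.** If $\log(1/w_k)=o(k)$, then $u_k\to\infty$ and (W) fails on every alphabet. For a fair coin, the upper limit of $|\rho_R(1|x_{<t})-\frac12|$ is then $1/6$ with Laplace's rule and $1/4$ with the Krichevsky–Trofimov rule.

The weights $w_k=2^{-k-1}$, $k\ge0$, satisfy (W) exactly when $q^{(q-1)/4}<2$. So this mixture predicts the uniform measure on two or three letters, but not on four or more.

The logarithm in (W) cannot be dropped. For $q=2$, $w_0>0$ and $w_k$ of order $2^{-k/4}/(k\log^\gamma k)$, the fair coin is predicted if and only if $\gamma>5/4$.

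**The posterior on the order.** Condition (W) is also the exact condition for almost sure consistency of the posterior under $\lambda$. If it holds, Lemma 7 and the proof of Theorem 8 give $\pi_{k_0}(t)\to1$ a.s. If it fails, (2) and Theorem 12 give $\liminf_t\pi_{k_0}(t)=0$ a.s.

**Frequency of the errors.** The errors of Theorem 12 are large, but so rare that even the expected error on each step tends to zero.

**Proposition 15 ($\mathbf Ea\to0$).** For any weights, $\mathbf E_\lambda a_t(\lambda,\rho_R)\to0$, and $\lambda$-a.s.

$$\sum_{s<t}a_s(\lambda,\rho_R)^2\le4\log\frac1{T_{\lceil3\log_qt\rceil}}+O(1).$$

**Proof.** If any sparse order has a match at $t$, then so does the least sparse order $k$. This has probability at most $tq^{-k}\le t^{-2/3}$. By (2), the bounded variables $a_t$ tend to zero in probability, and hence in mean.

The probability of a $k$-match by time $q^{k/3}$ is at most $q^{-k/3}$. So almost surely, for large $t$, we have $Z_j(t)=1$ for all $j\ge3\log_qt$. Thus $Z(t)\ge T_{\lceil3\log_qt\rceil}$, and Lemma 2 gives the bound. ∎

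For $w_k=\frac1{(k+1)(k+2)}$ and $0<\varepsilon<a^*$, the number of errors larger than $\varepsilon$ up to time $t$ therefore tends to infinity, but is only $O(\log\log t)$.

## 7 Outlook and Conclusion

Loss of prediction under summation occurs in the standard universal mixture, on a fair coin, although every summand predicts that coin. Among finite-memory measures it is confined to uniform transition probabilities, and condition (W) says exactly which weights avoid it.

Two questions remain open. The first is the exact growth of the number of large errors when (W) fails; we have proved only that it is unbounded and obeys Proposition 15. The second is which measures with infinite memory $\rho_R$ predicts on every step. For those with continuous conditional probabilities such prediction is possible by other means [7], and one would like to know for which weights the mixture achieves it.
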